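# A CLASSIFICATION OF REGULAR COHERENT NULL MODELS FOR DRUG SYNERGY

Claude

*Autonomous unpublished manuscript*

Key Words: Synergy; Loewe Additivity; Hand Model; Sham Combination; Rank Invariance; Witt Algebra.

## ABSTRACT

Synergy is measured against a null model, a rule which predicts the response to a mixture from the dose-response curves of its ingredients. The right rule for nonparallel curves has been disputed for decades. We ask which rules are possible. Call a rule coherent if it is consistent on mixtures of mixtures, finds no interaction between a drug and itself, and does not depend on the scale of the response. We consider smooth increasing curves with a common range, whose log-dose functions have bounded derivatives and slope bounded away from zero. Under regularity conditions on the rule, we prove that the coherent rules form exactly a one-parameter family. No functional form or locality is assumed. Loewe additivity and Hand's model are two members, and the others appear to be new. For two nonparallel Hill curves, any response to a given combination that is synergistic by Loewe's standard is the null prediction of another member. However, in Gaussian regression with no known bound on the curvature of the curves, Loewe additivity is the only member that admits a consistent test of fixed level.

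## 1. INTRODUCTION

Two drugs are enough to show the difficulty. Suppose dose $x_1$ of the first gives odds $x_1$ of a response, and dose $x_2$ of the second gives odds $x_2^2$. Each drug alone reaches a 50% response at dose 1. How much of a 1:1 mixture should be needed if they do not interact? If level curves are to be straight, the answer is 1. If each small increment of a drug is to raise the response at the rate it would have alone at the current response, the answer is $2-\log 3\approx0.90$. An experiment that finds 0.95 shows synergy by the first standard and antagonism by the second.

In general, let $F$ be a response surface with marginal curves $f_1,f_2$. The first standard says that Berenbaum's interaction index

$$I=\frac{x_1}{f_1^{-1}(y)}+\frac{x_2}{f_2^{-1}(y)},\qquad y=F(x_1,x_2),\tag{1}$$

equals one. Donohue, Abramson & Gamst (2008) call such surfaces asynergistic. They stress that the level lines need not be parallel, and they estimate those lines from ranks, so that the answer does not depend on the scale of the response. We impose this invariance on the definition of no interaction itself.

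Record responses on the real line, for instance as logits. Describe a drug with dose-response curve $f$ by its log-dose function $a=\log f^{-1}$. Let $\mathcal C$ be the set of $C^\infty$ functions $a:\mathbb R\to\mathbb R$ for which $\inf a'>0$ and each of $a',a'',\dots$ is bounded. We call its members *curves*. Hill curves are the affine ones, and $1/a'$ is the local Hill slope. Under composition $\mathcal C$ is a group, with identity $\iota(y)=y$. For $x>0$ put

$$x\cdot a=a-\log x.$$

This is the curve of a preparation containing $x$ units of the drug per unit.

A *null model* is a map $\oplus:\mathcal C\times\mathcal C\to\mathcal C$. We read $a\oplus b$ as the predicted curve of a preparation containing one unit of each drug per unit.

**Definition 1.** *A null model is coherent if the following hold for all $a,b,\phi\in\mathcal C$ and $s,t>0$.*

- (N1) *Mixtures of mixtures: $\oplus$ is commutative and associative, and $s\cdot(a\oplus b)=s\cdot a\oplus s\cdot b$.*
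- (N2) *Sham combination: $s\cdot a\oplus t\cdot a=(s+t)\cdot a$.*
- (N3) *Rank invariance: $(a\circ\phi)\oplus(b\circ\phi)=(a\oplus b)\circ\phi$.*

Thus the prediction does not depend on how ingredients are grouped, on whether one drug is given two names, or on how response levels are labelled. For curves $a_1,\dots,a_p$ and doses $x\in(0,\infty)^p$, write

$$a_x=x_1\cdot a_1\oplus\dots\oplus x_p\cdot a_p.$$

The predicted response $F(x)$ is the solution $y$ of $a_x(y)=0$. Drugs given at dose zero are omitted.

Our goal is to find all coherent null models, subject to regularity conditions, and to decide which can be tested. Section 2 reviews earlier work. Section 3 states the classification, and Section 4 draws its consequences for detecting synergy. The classification is proved in the appendix.

## 2. REVIEW OF EXISTING MODELS AND METHODS

Addition of effects and the independence model of Bliss (1939) fail (N2). We know of two coherent models in the literature, and of no earlier classification.

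### 2.1. LOEWE ADDITIVITY

The model of Loewe & Muischnek (1926) is $e^{-(a\oplus b)}=e^{-a}+e^{-b}$, or equivalently $I=1$. For parallel curves, meaning that $a-b$ is constant, it is forced by (N2). Berenbaum (1985) argued from sham combinations that it is correct for curves of any shape. Loewe (1953) and Grabovsky & Tallarida (2004) held instead that null level curves should bend when relative potency varies.

### 2.2. DOSE EQUIVALENCE AND THE HAND MODEL

Converting one drug into an equally effective dose of the other gives the prediction $f_2(x_2+f_2^{-1}(f_1(x_1)))$. This generally depends on which drug is converted; see Lederer et al. (2018). Hand (2000) proposed an infinitesimal version, in which the slopes of the dose-response curves at a common response level are added. The same rule is called incremental effect additivity in radiobiology (Ham et al., 2018).

Sinzger et al. (2019) compare five null models by their properties and favor Hand's. Hanin et al. (2021) observe that it has the sham and mixture of mixtures properties and is invariant under smooth changes of the response scale. These properties therefore do not single out Loewe additivity.

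### 2.3. HOMOGENEOUS CONES AND THE WITT ALGEBRA

A coherent model makes $\mathcal C$ an abstract convex cone on which changes of response scale act simply transitively. Vinberg (1963) studied finite dimensional homogeneous cones through an associated left-symmetric algebra, and we borrow that idea. Here it leads to the Witt algebra, the complex Lie algebra with basis $d_m$, $m\in\mathbb Z$, and bracket $[d_m,d_n]=(n-m)d_{m+n}$. We use the following case of the classification of Kaplansky & Santharoubane (1985); see also Mathieu (1992).

**Theorem 2.** *Let $\gamma\in\mathbb C\setminus\mathbb Z$. Suppose $d_0$ acts diagonalizably on an irreducible Witt module, with all eigenvalues simple and contained in $\gamma+\mathbb Z$. Then for some $\lambda\in\mathbb C$ the module has a basis $e_n$, $n\in\mathbb Z$, with*

$$d_me_n=(\gamma+n+\lambda m)e_{m+n}.$$

The products that result in Lemma 10 are known in algebra (Chapoton, 2004; Kong et al., 2011). Our task is to extract such a product from a null model and to show that it determines the model.

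## 3. CLASSIFYING COHERENT NULL MODELS: THE $\lambda$-ADDITIVE FAMILY

Put $\|\xi\|_k=\max_{0\le j\le k}\sup|\xi^{(j)}|$. We call a null model satisfying (N1) *regular* if:

- (R1) For any $a_1,\dots,a_p$, the function $a_x(y)$ is $C^\infty$ in $(x,y)\in(0,\infty)^p\times\mathbb R$. Also $a\oplus s\cdot b\to a$ pointwise as $s\downarrow0$.
- (R2) For some $k\ge1$, the number $\big((\iota+\xi)\oplus(\iota+\eta)\big)(0)$ is the sum of a constant, a linear form in $(\xi,\eta)$, a quadratic form in $(\xi,\eta)$, and a remainder $o(\|\xi\|_k^2+\|\eta\|_k^2)$. Both forms are bounded in $\|\cdot\|_k$. Here $\xi,\eta$ are smooth and bounded with all their derivatives.
- (R3) Suppose $b_n=b$ on each bounded interval for all large $n$, and the derivatives $b_n'$ take values in one compact subset of $(0,\infty)$. Then $\iota\oplus b_n\to\iota\oplus b$ pointwise.

Condition (R1) says that predicted surfaces are smooth and have the right marginals. Condition (R2) asks for a second order expansion of one number at one pair of curves. Condition (R3) says that remote tails have vanishing influence. The prediction at one response level may still depend on the entire curves.

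For real $\lambda\ne0$ define

$$\Phi_\lambda(a)=e^{-a}(a')^\lambda .$$

**Theorem 3.** *For each real $\lambda\neq0$ there is a unique null model $\oplus_\lambda$ on $\mathcal C$ such that*

$$\Phi_\lambda(a\oplus_\lambda b)=\Phi_\lambda(a)+\Phi_\lambda(b).\tag{2}$$

*It is regular and coherent. Conversely, every regular coherent null model on $\mathcal C$ equals $\oplus_\lambda$ for exactly one real $\lambda\ne0$.*

In pharmacological terms, let $D_i(y)$ be the dose of drug $i$ giving response $y$, and let $h_i(y)$ be its local Hill slope. The corresponding quantities for a mixture in proportions $w_i$ satisfy

$$\frac{1}{D(y)\,h(y)^\lambda}=\sum_i\frac{w_i}{D_i(y)\,h_i(y)^\lambda}.$$

Since $\Phi_1=-(1/D)'$, the case $\lambda=1$ is Loewe additivity. Since $\Phi_{-1}=1/D'$, the case $\lambda=-1$ is Hand's model.

Each member can be computed by one integration. Throughout, put $q=1/\lambda$, and let $J_y=(y,\infty)$ if $\lambda>0$ and $J_y=(-\infty,y)$ if $\lambda<0$. From $\Phi_\lambda(a)^q=a'e^{-qa}$ we obtain

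$$e^{-qa(y)}=|q|\int_{J_y}\Phi_\lambda(a)^q .\tag{3}$$

Hence the predicted response $F_\lambda(x)$ is the solution $y$ of $N_y(x)=1$, where

$$N_y(x)=e^{-a_x(y)}=\Big\{|q|\int_{J_y}\Big(\sum_i x_i\Phi_\lambda(a_i)\Big)^q\Big\}^{1/q}.\tag{4}$$

Table 1 gives values for the opening example.

The sham principle has carried much of the historical argument. In the presence of the other conditions, it only fixes an exponent.

**Corollary 4.** *Suppose a regular null model satisfies (N1), (N3) and $a\oplus b\le a$, so that adding a drug never lowers the response. Then $e^{-a/\rho}(a')^\lambda$ is additive under $\oplus$ for some $\rho>0$ and $\lambda\ne0$.*

## 4. LEVEL CURVES AND TESTS OF SYNERGY

We now take two drugs, and first describe how far the members of the family disagree.

**Theorem 5.** *Let $F_\lambda$ be predicted from $a_1,a_2\in\mathcal C$, with $F_\lambda(0)=-\infty$.*

*(a) If $\lambda<0$ or $\lambda>1$, the sets $\{F_\lambda\ge y\}$ are convex and $I\le1$. If $0<\lambda<1$, the sets $\{F_\lambda\le y\}$ are convex and $I\ge1$. At a point of $(0,\infty)^2$ with response $y$, the inequality for $I$ is strict unless $a_1-a_2$ is constant on $J_y$.*

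*(b) Suppose $a_1,a_2$ are Hill curves with different slopes and $x\in(0,\infty)^2$. For every $y>F_1(x)$ there is a $\lambda>1$ with $F_\lambda(x)=y$, and $F_\lambda(x)>y$ for all large $\lambda$.*

*Proof.* We have $F_\lambda(x)\ge y$ exactly when $N_y(x)\ge1$. At $y=F_\lambda(x)$, the index is $I=N_y(x_1,0)+N_y(0,x_2)$. By Minkowski's inequality and its reverse, the homogeneous function $N_y$ is subadditive for $q>1$ and superadditive for $q<1$. Equality of $I$ and $N_y(x)=1$ requires $\Phi_\lambda(a_1)$ and $\Phi_\lambda(a_2)$ to be proportional on $J_y$. By (3), $a_1-a_2$ is then constant there. This proves (a).

For (b), let $s_i=a_i'$, $\pi_i(t)=s_ie^{-s_it}$ and $\theta_i=x_ie^{-a_i(y)}$. Since $y>F_1(x)$, we have $\theta_1+\theta_2<1$. Taking $y+\lambda t$ as the variable of integration in (4) gives

$$N_y(x)=\Big\{\int_0^\infty\big(\theta_1\pi_1^\lambda+\theta_2\pi_2^\lambda\big)^{1/\lambda}dt\Big\}^{\lambda}.\tag{5}$$

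The integrand is at most $\max(\pi_1,\pi_2)$ and tends to it as $\lambda\to\infty$. This maximum has integral greater than one, because $\pi_1,\pi_2$ are distinct probability densities. So (5) is continuous in $\lambda\ge1$, is below one at $\lambda=1$, and tends to infinity. □

For the convexity in Hand's case, see Sinzger et al. (2019). Part (b) shows that, for nonparallel Hill curves, no response is large enough to be synergistic under every coherent model.

Statistical considerations do distinguish one member. Suppose we observe $Y_i=F(x^{(i)})+\varepsilon_i$, $i=1,\dots,n$, with independent $N(0,\sigma^2)$ errors and known $\sigma>0$. The doses $x^{(i)}\in[0,\infty)^2\setminus\{0\}$ may be chosen by any design, including a sequential or randomized one. Let $\mathcal S$ be the set of continuous surfaces that increase in each dose and have marginal curves in $\mathcal C$. Let $H_\lambda$ be the set of surfaces predicted by $\oplus_\lambda$.

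**Theorem 6.** *Fix $\alpha\in(0,1)$.*

*(a) There are designs and tests of level $\alpha$ on $H_1$ whose power tends to one at every surface in $\mathcal S\setminus H_1$.*

*(b) Let $\lambda\notin\{0,1\}$ and $0<\delta<1$. The surface*

$$G(x)=\lambda\log\Big\{\frac1{2\pi}\int_0^{2\pi}\big(x_1+x_2(1+\delta\cos t)^\lambda\big)^{1/\lambda}dt\Big\}$$

*lies in $\mathcal S$ but in no $H_\nu$. For every $n$ and every design, each test of level $\alpha$ on $H_\lambda$ has power at most $\alpha$ at $G$. This holds even if the level is required only for curves with $|a_i'-1|\le\delta$.*

*Proof.* For (a) we combine model-free tests (Laska et al., 1994). Consider triples of doses $(t_1,0)$, $(rt_1,(1-r)t_2)$, $(0,t_2)$, with $t_1,t_2>0$ and $0<r<1$. Under $H_1$, (1) shows that the middle response lies weakly between the other two.

Outside $H_1$ there is a point $x\in(0,\infty)^2$, with response $y$, at which $I\ne1$. Taking $t_i=If_i^{-1}(y)$ gives a triple with middle point $x$ that violates betweenness. By continuity, some rational triple does so too.

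Enumerate the rational triples, and take $m=\lfloor\sqrt{n/3}\rfloor$ observations at each point of the first $m$ triples. Reject if some middle mean exceeds both outer means, or falls below both, by more than $2\sigma\{2\log(6m/\alpha)/m\}^{1/2}$. A union bound over the $3m$ means gives level $\alpha$. The threshold tends to zero, so the power tends to one.

For (b), both marginals of $G$ equal $\log x_i$. From these marginals every coherent model predicts $\log(x_1+x_2)$, by (N2). Strictness in Minkowski's inequality shows that $G$ differs from this prediction throughout $(0,\infty)^2$.

Let $F^{(j)}\in H_\lambda$ come from $a_1=\iota$ and $a_2(y)=y+\delta j^{-1}\sin jy$. The periodic function $R_x(t)=(x_1+x_2(1+\delta\cos t)^\lambda)^q$ has mean $e^{qG(x)}$, and its ratio to this mean is bounded uniformly in $x$ and $t$. Thus $R_x(jz)-e^{qG(x)}$ has a primitive in $z$ of size $O(e^{qG(x)}/j)$. By (4) and integration by parts,

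$$N_y(x)^q=(1+O(1/j))\,|q|\int_{J_y}e^{-qz}R_x(jz)\,dz=(1+O(1/j))\,e^{q(G(x)-y)},$$

uniformly in $x$ and $y$. Hence $\sup|F^{(j)}-G|=O(1/j)$.

For any design, the chain rule bounds the Kullback–Leibler divergence between the two laws of the data by $n\sup|F^{(j)}-G|^2/(2\sigma^2)$. By Pinsker's inequality, the rejection probability at $G$ is the limit of those at $F^{(j)}$, and so is at most $\alpha$. □

Theorems 3 and 6 characterize the asynergistic surfaces of Donohue et al. (2008). They form the only regular coherent null hypothesis that can be tested consistently at a fixed level with the marginal curves ranging over $\mathcal C$.

These results have limits. The obstruction in Theorem 6(b) uses curves with large second derivatives, so it does not rule out tests under a known curvature bound or a parametric model. The class $\mathcal C$ excludes nonmonotone curves and drugs with different maximal effects. Finally, we do not know whether continuity could replace (R2) in Theorem 3.

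## 5. APPENDIX

We first verify that the family has the stated properties. For the converse we restrict to periodic perturbations of $\iota$, derive a differential equation for mixtures, identify that equation by Theorem 2, and integrate it.

**Lemma 7.** *For real $\lambda\ne0$, (2) defines a unique null model, which is coherent and regular.*

*Proof.* Write $\Phi=\Phi_\lambda$. By (3), $\Phi$ is injective on $\mathcal C$, which gives uniqueness.

Put $g=-\log(\Phi(a)+\Phi(b))$ and $\ell=-\log(e^{-a}+e^{-b})$. The difference $g-\ell$ is bounded, and $\ell'$ is pointwise a convex combination of $a'$ and $b'$. So $e^{-qg}$ lies between positive constant multiples of $\ell'e^{-q\ell}$. Therefore

$$e^{-qc(y)}=|q|\int_{J_y}e^{-qg}$$

defines a smooth function $c$ with $c-\ell$ bounded. Differentiating gives $c'=e^{q(c-g)}$. This says that $\Phi(c)=\Phi(a)+\Phi(b)$, and shows that $c'$ is bounded above and away from zero. Every derivative of $g$ of positive order is bounded, so by induction the same holds for $c$. Hence $c\in\mathcal C$.

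Coherence follows from injectivity and the identities

$$\Phi(s\cdot a)=s\Phi(a),\qquad \Phi(a\circ\phi)=(\Phi(a)\circ\phi)(\phi')^\lambda .$$

Locally in $x$, every $x$-derivative of the integrand in (4) is bounded by a multiple of $(\sum_i\Phi(a_i))^q$. This gives the smoothness in (R1), and monotone convergence gives the limit. The number in (R2) is

$$-\lambda\log\Big\{|q|\int_{J_0}e^{-qz}\big(e^{-\xi}(1+\xi')^\lambda+e^{-\eta}(1+\eta')^\lambda\big)^q dz\Big\},$$

so Taylor's theorem gives (R2) with $k=1$. In (R3), the integrands $(\Phi(\iota)+\Phi(b_n))^q$ have a common exponentially decaying bound on $J_y$, and dominated convergence applies. □

From now on $\oplus$ is any regular coherent model. For $L>0$ let

$$\mathcal C_L=\{a\in\mathcal C: a(y+L)=a(y)+L\text{ for all }y\}.$$

This is a subgroup, closed under $a\mapsto s\cdot a$. It is also closed under $\oplus$, since (N3) and (N1) give

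$$(a\oplus b)\circ(\iota+L)=(a+L)\oplus(b+L)=(a\oplus b)+L .$$

Let $P_L$ be the space of smooth real functions of period $L$, with the topology given by all the norms $\|\cdot\|_j$.

By a *family* we mean the map $x\mapsto a_x$ generated by a finite list in $\mathcal C_L$. By (N1) and (N2),

$$a_x\oplus a_{\tilde x}=a_{x+\tilde x},\qquad s\cdot a_x=a_{sx}.\tag{6}$$

The *velocity* of a family at $x$ in the direction $v\in\mathbb R^p$ is

$$X_v=(\partial_va_x)\circ a_x^{-1}\in P_L .$$

By (R1) and periodicity, $a_x-\iota$ and $X_v$ are smooth functions of $x$ with values in $P_L$. By (N3), composing every curve in the list on the right with the same element of $\mathcal C_L$ leaves velocities unchanged. So at any chosen $x$ we may assume $a_x=\iota$.

**Lemma 8.** *There is a continuous symmetric bilinear map $Q:P_L\times P_L\to P_L$, commuting with translations and given by a formula independent of $L$, such that every family satisfies*

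$$\partial_v\partial_wa_x=Q(X_v,X_w)\circ a_x.\tag{7}$$

*Proof.* Let $\mu(a,b)=\frac12\cdot(a\oplus b)$. This map is symmetric and $\mu(a,a)=a$, which determines the constant and linear terms in (R2). Write $\xi_z=\xi(\cdot+z)$. By (N1) and (N3),

$$\mu(\iota+\xi,\iota+\eta)(z)=z+\mu(\iota+\xi_z,\iota+\eta_z)(0).$$

Hence, for a bounded symmetric bilinear form $B$,

$$\mu(\iota+\xi,\iota+\eta)(z)=z+\tfrac12(\xi+\eta)(z)+\tfrac12B\big((\xi_z,\eta_z),(\xi_z,\eta_z)\big)+o(\|\xi\|_k^2+\|\eta\|_k^2).\tag{8}$$

Define

$$Q(\xi,\eta)(z)=-B\big((\xi_z,-\xi_z),(\eta_z,-\eta_z)\big).$$

For $\xi\in P_L$, the map $z\mapsto\xi_z$ is smooth in $\|\cdot\|_k$. So $Q(\xi,\eta)\in P_L$, and $\|Q(\xi,\eta)\|_j\le C_j\|\xi\|_{j+k}\|\eta\|_{j+k}$. By construction $Q$ is symmetric and commutes with translations.

Assume $a_x=\iota$. Then $a_{x+hv}=\iota+hX_v+\frac12h^2\partial_v^2a_x+O(h^3)$ in $\|\cdot\|_k$. By (6), $\mu(a_{x+hv},a_{x-hv})=\iota$. Comparing terms of order $h^2$ in (8) gives $\partial_v^2a_x=Q(X_v,X_v)$. Polarization gives (7). □

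Define a product on $P_L$ by

$$X*Y=XY'-Q(X,Y).$$

Since $Q$ is symmetric, $X*Y-Y*X$ is the bracket $[X,Y]=XY'-YX'$.

**Lemma 9.** *The set $W$ of all velocities is a dense linear subspace of $P_L$. For all $X,Y,Z\in P_L$,*

$$X*1=-X,\qquad [X,Y]*Z=X*(Y*Z)-Y*(X*Z).\tag{9}$$

*Proof.* *Step 1: linearity.* Take two families with $a_x=\tilde a_{\tilde x}=\iota$ and concatenate their lists. By (6), the resulting family takes the value $\mu(a_{x+2hv},\tilde a_{\tilde x+2h\tilde v})$ at the point $(x/2+hv,\tilde x/2+h\tilde v)$. By (8), its velocity at $h=0$ is $X_v+\tilde X_{\tilde v}$. Thus $W$ is a linear space, and any finitely many of its elements are velocities of one family at one point.

*Step 2: the identities on $W$.* Differentiate $\partial_va_x=X_v\circ a_x$ and use (7) to obtain

$$\partial_wX_v=-X_w*X_v.\tag{10}$$

A further differentiation gives

$$\partial_u\partial_wX_v=(X_u*X_w)*X_v+X_w*(X_u*X_v).$$

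The left side is symmetric in $u$ and $w$, which proves the second identity in (9) on $W$.

Let $X_i$ denote the velocities in the coordinate directions. From $a_{sx}=a_x-\log s$ we get $\sum_ix_iX_i=-1$. Differentiating in $x_j$ and using (10) gives $X_j+X_j*1=0$. This proves the first identity on $W$.

*Step 3: the frequencies in $W$.* Replacing $(x,v)$ by $(sx,sv)$ translates the velocity by $\log s$. So $W$ is translation invariant. It contains the constants, and by (10) its closure is closed under $*$, hence under brackets.

Put $\omega=2\pi i/L$ and $E_n(z)=e^{n\omega z}$. Let $S$ be the set of $n$ for which $E_n$ lies in the complexified closure of $W$. For $X\in W$, that closure contains

$$\frac1L\int_0^Le^{-n\omega s}X(\cdot+s)\,ds=\hat X(n)E_n .$$

So every velocity has its Fourier support in $S$. We also have $0\in S$ and $S=-S$. Since $[E_m,E_n]=(n-m)\omega E_{m+n}$, the sum of two distinct elements of $S$ lies in $S$.

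*Step 4: density.* For $b\in\mathcal C_L$, consider the path $c_t=(1-t)\cdot\iota\oplus t\cdot b$, $0<t<1$. It satisfies $\partial_tc_t=X^t\circ c_t$ with $X^t\in W$. We claim that if every $X^t$ has period $T$, then $b\in\mathcal C_T$.

Indeed, as functions of $t$, both $c_t(c_s^{-1}(z+T))$ and $c_t(c_s^{-1}(z))+T$ then solve the same ordinary differential equation. They agree at $t=s$, so they coincide. By (R1), $c_s\to\iota$ pointwise as $s\downarrow0$, and by monotonicity $c_s^{-1}\to\iota$ as well. Thus $c_t\in\mathcal C_T$. Letting $t\uparrow1$ proves the claim.

For an integer $d\ge2$, choose $b\in\mathcal C_L\setminus\mathcal C_{L/d}$. The claim shows that $S\not\subset d\mathbb Z$. Next choose $b\in\mathcal C_{L/d}$ that is not a translation. The velocities of its path have period $L/d$, and by the claim they are not all constant. So $S$ contains a nonzero multiple of every $d$, and is unbounded.

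Let $r$ be the least positive element of $S$. If $n\in S$ and $n>r$, then $n-r\in S$. Repeated subtraction shows that $n$ is a multiple of $r$ and that all smaller positive multiples lie in $S$. Hence $S=r\mathbb Z$, and so $r=1$. Thus $W$ is dense, and (9) extends to $P_L$ by continuity. □

**Lemma 10.** *There is exactly one real $\lambda\neq0$ such that, for every positive integer $L$ and all $X,Y\in P_L$,*

$$(1-\lambda\partial_z)\big(Q(X,Y)-XY\big)=\lambda(\lambda-1)X'Y'.\tag{11}$$

*Proof.* Fix $L$, extend $*$ complex bilinearly, and let $V$ be the span of the $E_n$. Translation invariance makes $E_m*E_n$ a multiple of $E_{m+n}$. By (9), the operators $d_mY=\omega^{-1}E_m*Y$ make $V$ a Witt module. Also $1*Y=[1,Y]+Y*1=Y'-Y$, so

$$d_0E_n=(\gamma+n)E_n,\qquad\gamma=-1/\omega\notin\mathbb R .$$

Since $E_m*E_0=-E_m$, the vector $E_0$ generates $V$. Therefore $V$ has an irreducible quotient, and Theorem 2 applies to it. Every eigenvalue $\gamma+n$ occurs in that quotient. The kernel of the quotient map is spanned by some of the $E_n$, so it is zero.

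We may thus write $E_n=\kappa_ne_n$, with $\kappa_n\ne0$ and $\kappa_0=1$. For some $\lambda\in\mathbb C$,

$$E_m*E_n=(n\omega-1+\lambda m\omega)\frac{\kappa_n}{\kappa_{m+n}}E_{m+n}.$$

Taking $n=0$ gives $\kappa_m=1-\lambda m\omega$. Substituting and simplifying,

$$Q(E_m,E_n)=\Big(1+\frac{\lambda(\lambda-1)mn\omega^2}{1-\lambda(m+n)\omega}\Big)E_{m+n}.\tag{12}$$

The values $\lambda=0$ and $\lambda=1$ give the same formula, so we may take $\lambda\ne0$.

With this convention (12) determines $\lambda$. For any fixed $m\ne0$, the pair $(m,-m)$ gives $\lambda(\lambda-1)$. If this is zero then $\lambda=1$, and otherwise the pair $(m,m)$ gives $\lambda$. Since $Q$ is real, (12) also holds with $\bar\lambda$, so $\lambda$ is real. Since $P_1\subset P_L$, the value for $L$ equals the value for $1$.

Finally, for real $\lambda$, (11) is equivalent to (12) by continuity and the density of trigonometric polynomials. □

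*Proof of Theorem 3.* Lemma 7 gives the first part. For the converse, take a family with integer period $L$ and write $X=X_v$. Differentiating $\partial_va_x=X\circ a_x$ and (7) in $y$ gives

$$\frac{\partial_va_x'}{a_x'}=X'\circ a_x,\qquad\frac{\partial_v^2a_x'}{a_x'}=Q(X,X)'\circ a_x .$$

For any real $\nu\ne0$ we have $\log\Phi_\nu(a_x)=-a_x+\nu\log a_x'$. Consequently

$$\begin{aligned}\frac{\partial_v^2\Phi_\nu(a_x)}{\Phi_\nu(a_x)}&=\big\{(X-\nu X')^2-\nu (X')^2-(1-\nu\partial_z)Q(X,X)\big\}\circ a_x\\&=\big\{\nu(\nu-1)(X')^2-(1-\nu\partial_z)\big(Q(X,X)-X^2\big)\big\}\circ a_x .\end{aligned}\tag{13}$$

This vanishes when $\nu$ is the $\lambda$ of Lemma 10. So $\Phi_\lambda(a_x)$ is affine in $x$, and by (6) it is homogeneous. For $a,b\in\mathcal C_L$ it follows that

$$\Phi_\lambda(x_1\cdot a\oplus x_2\cdot b)=x_1A_1+x_2A_2,\qquad x_1,x_2>0,$$

for continuous functions $A_1,A_2\ge0$.

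Put $c=a\oplus s\cdot b$. For $y_1<y_2$,

$$\int_{y_1}^{y_2}(A_1+sA_2)^q=\frac{e^{-qc(y_1)}-e^{-qc(y_2)}}{q}.$$

Let $s\downarrow0$. By monotone convergence and (R1), $A_1^q$ and $\Phi_\lambda(a)^q$ have the same integral over every bounded interval. Hence $A_1=\Phi_\lambda(a)$, and likewise $A_2=\Phi_\lambda(b)$. Thus $\oplus=\oplus_\lambda$ on $\mathcal C_L$ for every positive integer $L$.

It remains to remove periodicity. By (N3) it suffices to treat pairs $(\iota,b)$ with $b\in\mathcal C$. Choose a smooth compactly supported $\chi_n$ with values in $[0,1]$ that equals one on $[-n,n]$. Choose a smooth compactly supported $\zeta_n$, with support disjoint from that of $\chi_n$, such that

$$|\zeta_n|\le\tfrac12,\qquad\int\zeta_n=-\int\chi_n(b'-1).$$

Take an interval of integer length $L_n$ containing both supports in its interior. Let $b_n'$ be the periodic extension of $1+\chi_n(b'-1)+\zeta_n$ from that interval, and set $b_n(0)=b(0)$.

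Then $b_n\in\mathcal C_{L_n}$ and $b_n=b$ on $[-n,n]$. Moreover $b_n'$ lies between $\min(\frac12,\inf b')$ and $\max(\frac32,\sup b')$. Applying (R3) to both models gives $\iota\oplus b=\iota\oplus_\lambda b$.

Finally, if also $\oplus=\oplus_\nu$, then (13) vanishes for every velocity. By density and polarization, (11) holds with $\nu$ in place of $\lambda$. Lemma 10 gives $\nu=\lambda$. □

*Proof of Corollary 4.* The scalar step follows Bohnenblust (1940). Closure of $\mathcal C_L$ under $\oplus$ did not use (N2), and the curves lying in every $\mathcal C_L$ are the translations. Hence $s\cdot\iota\oplus t\cdot\iota=\psi(s,t)\cdot\iota$ for some function $\psi$. By (N3) the same holds with any curve in place of $\iota$. The function $\psi$ is smooth, symmetric, associative and homogeneous, and $\psi(s,t)\ge s$.

Write the sum of $n$ copies of $a$ as $\beta_n\cdot a$. The sequence $\beta_n$ is nondecreasing and $\beta_{mn}=\beta_m\beta_n$. Comparing powers of $n$ with powers of 2 gives $\beta_n=n^\rho$ for some $\rho\ge0$.

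If $\rho=0$, then $\psi(s,s)=s$ and $\psi(\psi(s,t),t)=\psi(s,t)$. The first identity and symmetry give $\partial_s\psi(1,1)=\frac12$. Differentiating the second in $s$ at $(1,1)$ then gives $\frac14=\frac12$. So $\rho>0$.

Now $\psi(s^\rho,t^\rho)=(s+t)^\rho$ for positive integers, and hence for all $s,t>0$ by homogeneity and continuity. Therefore $(a,b)\mapsto\rho^{-1}\big((\rho a)\oplus(\rho b)\big)$, with ordinary multiplication by $\rho$, is coherent. It inherits (R1) directly, and (R2) and (R3) through (N3) with $\phi=\iota/\rho$. By Theorem 3, $\Phi_\lambda(a/\rho)$ is additive under $\oplus$ for some $\lambda\ne0$. □

## 6. TABLES

Table 1: Total dose of a 1:1 mixture predicted to give a 50% response in the opening example, computed from (4).

| $\lambda$ | Model | Predicted dose |
|---|---|---|
| $-2$ | | $3-\sqrt5\approx0.764$ |
| $-1$ | Hand | $2-\log3\approx0.901$ |
| $1/2$ | | $(1/2+\sqrt2/3)^{-1/2}\approx1.015$ |
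| $1$ | Loewe | $1$ |
| $2$ | | $2\big(\int_0^1\sqrt{1+4s^2}\,ds\big)^{-2}\approx0.914$ |
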